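\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}^+}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PDG}{P_{\mathrm{DG}}}
\newcommand{\dett}{{\det}_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mis}{mis}

\title{Stable Recovery of the Data-Generating Distribution\\
from Asynchronous Data on a Small Boundary Arc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
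\maketitle

\begin{abstract}
Iterative Data-Consistent Inversion (DCI) fits a probability measure on model parameters to several push-forward constraints, each learned from a separate experiment. The data contain no joint observations and the solution depends on an initial distribution, so it is unclear how close the solution is to the distribution that generated the data. In this work, we bound this error for Darcy flow through planar specimens with a random, infinite-dimensional permeability field. Each specimen is used once: a pressure is applied on a fixed, arbitrarily small arc of the boundary, and one weighted flux through that arc is recorded. For log-permeabilities in a bounded subset of $W^{3,\infty}$ that vanish near the arc, we prove that a misfit $\eps$ in these one-dimensional distributions forces a Wasserstein error of at most $C(\log\log(1/\eps))^{-\alpha}$ in the law of the field on any interior region. Uniqueness of the law holds even when nothing is known near the arc. We then show that a histogram version of iterative DCI, run on $n$ specimens and finitely many model evaluations, terminates with high probability with error at most $C(\log\log n)^{-\alpha}$. The proof extracts from the data the averages of certain inverse determinants, and shows that these determinants generate all functions of the field.
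\end{abstract}

\section{Introduction}

When a population of physical specimens varies, the unknown in an inverse problem is a probability measure on the parameter space $\Lambda$. Data-Consistent Inversion (DCI) \cite{BJW} constructs a measure whose push-forward through a quantity of interest (QoI) map equals an observed measure. Jiang, Butler, Wildey, Kutta, and Wang \cite{JBW} extended DCI to asynchronous data, where QoI maps $\phi_1,\ldots,\phi_k$ are observed on different specimens. They call the resulting problem the generalized stochastic inverse problem (GSIP) and solve it by cycling through the constraints. Conditions for convergence to the I-projection of the initial distribution are given in \cite{JBW,SE}.

Convergence of the iteration does not tell us whether its limit is close to the data-generating distribution $\PDG$. Predictions of unobserved quantities depend on that distance. The main example in \cite{JBW} is Darcy flow with a random permeability, and its authors do not expect their twelve constraints to recover $\PDG$. In \cite{Copula}, the information that the iteration misses is identified as the copula of the QoI. We ask how much of $\PDG$ the one-dimensional constraints can determine, how stably they determine it, and whether the iteration recovers it from finite samples. We study this for Darcy flow when only a small part of the boundary is accessible.

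For a single specimen, this is Calder\'on's problem \cite{Cal}. In the plane, uniqueness was proved in \cite{Nach,AP} for full boundary data and by Imanuvilov, Uhlmann, and Yamamoto \cite{IUY} for data on an arc. It follows that the \emph{joint} law of all measurements determines the law of a random coefficient, as noted by C\^arstea \cite{Car}. That joint law requires infinitely many experiments on each specimen. In our setting, the response of a specimen is a matrix $A$, and we only see the law of $g\cdot Af$ for one pair $(f,g)$ at a time. The Cram\'er--Wold theorem \cite{CW}, which underlies results on linear ensembles \cite{ZWEA}, needs all linear functionals of $A$, while we have only those of rank one. For resistor networks, this loss destroys uniqueness (Section~\ref{sec:examples}). For finite-dimensional families of coefficients, one random input already identifies the coefficient \cite{Single}, and Cram\'er--Wold then applies to the output. We make no finite-dimensionality assumption.

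This work makes the following contributions.
\begin{enumerate}
\item \textbf{Stability from an Arbitrarily Small Arc:} We bound the Wasserstein distance between two laws of the permeability by an explicit function of the misfit of their scalar push-forwards (Theorem~\ref{thm:stab}). The permeability is assumed known near the arc, but not near the rest of the boundary. The bound applies to every approximate GSIP solution, whatever its initial distribution.
\item \textbf{Uniqueness from Local Data:} With no knowledge of the permeability near the arc, the scalar push-forwards still determine its law (Theorem~\ref{thm:uniq}). This is a counterpart for probability laws of the partial-data theorem in \cite{IUY}.
\item \textbf{A Finite-Sample Guarantee for Iterative DCI:} A histogram version of the algorithm terminates with high probability, even though its estimated constraints may be inconsistent, and it recovers $\PDG$ at a rate that is uniform in $\PDG$ (Theorem~\ref{thm:alg}).
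\end{enumerate}

Several ingredients are classical. We use Bukhgeim's holomorphic phases with critical points \cite{Buk}, in the kernel form of Novikov and Santacesaria \cite{NS}. Phases that are real on the inaccessible boundary come from \cite{IUY}, and reflection across that boundary is as in \cite{Isa}. The reduction of a ratio of Fredholm determinants to a boundary determinant is a Jost--Pais formula \cite{GMZ}. Our argument links these determinants to asynchronous data by a change of variables of Kac--Rice type, and then uses the fact that they factor over the critical points of the phase.

The results have limitations. Our experiments vary the boundary pressure, whereas the example in \cite{JBW} uses interior sensors and one boundary condition. The parameter space is bounded, so Gaussian fields must be truncated. Finally, our upper bound is doubly logarithmic, while we only show that one logarithm is unavoidable.

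Section~\ref{sec:background} introduces the model and notation. Sections~\ref{sec:slice} and~\ref{sec:probe} contain the main lemmas. Stability and uniqueness are proved in Section~\ref{sec:main}, and the algorithm is analyzed in Section~\ref{sec:alg}. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

\section{The GSIP for Darcy Flow: Background, Notation, and Terminology}\label{sec:background}

Given QoI maps $\phi_i$ and observed measures $P_{\mathrm{obs},i}=\PDG\circ\phi_i^{-1}$, the GSIP asks for a probability measure $P$ on $\Lambda$ with $P\circ\phi_i^{-1}=P_{\mathrm{obs},i}$ for every $i$. The DCI update for constraint $i$ multiplies the current measure $P$ by the ratio $dP_{\mathrm{obs},i}/d(P\circ\phi_i^{-1})$ evaluated at $\phi_i$.

Let $\Omega\subset\R^2$ be a bounded, simply connected Lipschitz domain, such as the square in \cite{JBW}. Let $\Gamma\subset\partial\Omega$ be a closed arc with distinct endpoints. Fix $M>0$ and a compact set $\Omega_0\subset\overline\Omega\setminus\Gamma$. The permeability is $K=e^\lambda$, and the parameter spaces are
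\[
\Lambda=\{\lambda:\|\lambda\|_{W^{3,\infty}(\Omega)}\le M\},\qquad
\Lambda_0=\{\lambda\in\Lambda:\operatorname{supp}\lambda\subset\Omega_0\}.
\]
Both are compact in the supremum norm, whose topology on $\Lambda$ coincides with that of $C^2(\overline\Omega)$.

Let $\X$ be the real Hilbert space of harmonic functions in $H^1(\Omega)$ whose traces vanish off $\Gamma$, with inner product $\langle f,g\rangle=\int_\Omega\nabla f\cdot\nabla g$. An experiment is a pair $f,g\in\X$. The pressure $p$ solves
\[
-\nabla\cdot(K\nabla p)=0\ \text{ in }\Omega,\qquad p=f\ \text{ on }\partial\Omega,
\]
and the QoI is the weighted flux
\[
\phi_{f,g}(\lambda)=\int_\Omega K\nabla p\cdot\nabla g=\int_\Gamma g\,K\partial_\nu p .
\]
It is continuous in $\lambda$, bilinear in $(f,g)$, and bounded by $e^M\|f\|\|g\|$.

Let $z=z(x)$ be a conformal map of $\Omega$ onto the upper half $\D$ of the unit disk that takes $\Gamma$ to the semicircle. Its inverse is H\"older continuous because $\Omega$ is Lipschitz \cite[Chapter~5]{Pom}. Hence there is $\gamma>0$ such that, for all $y\in\mathbb C$ and $t>0$,
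\begin{equation}\label{eq:area}
\bigl|\{x:|z(x)-y|<t\}\bigr|+\bigl|\{x:\dist(z(x),\partial\D)<t\}\bigr|\le Ct^\gamma .
\end{equation}
The functions $e_j=(2/(\pi j))^{1/2}\im z^j$, $j\ge1$, are orthonormal in $\X$. There is $r\in(0,1)$ with $|e_j|\le r^j$ on $\Omega_0$. Moreover, $\sum_je_j^2\le-\log(1-|z|^2)$, so \eqref{eq:area} gives
\begin{equation}\label{eq:HS}
\sum_j\|e_j\|_{L^2(\Omega)}^2<\infty .
\end{equation}
We identify $\R^N$ with the span of $e_1,\ldots,e_N$ and write $E:\R^N\to L^2(\Omega)$ for the inclusion.

Let $\cW_1$ denote the Wasserstein distance on $\R$. The \emph{misfit} of two probability measures on $\Lambda$ is
\[
\mis(P,P')=\sup\bigl\{\cW_1(P\circ\phi_{f,g}^{-1},P'\circ\phi_{f,g}^{-1}):N\ge1,\ f,g\in\R^N,\ |f|,|g|\le1\bigr\}.
\]
For a compact set $\Omega'\subset\Omega$, the Wasserstein distance between the laws of the field on $\Omega'$ is
\[
\cW_{\Omega'}(P,P')=\sup\Bigl\{\int\Psi\,d(P-P'):|\Psi(\lambda)-\Psi(\lambda')|\le\max_{\Omega'}|\lambda-\lambda'|\ \text{for all }\lambda,\lambda'\Bigr\}.
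\]
Positive constants $C$ and $c$ may change from line to line. They depend only on $\Omega,\Gamma,z,M,\Omega_0$, and $\Omega'$.

The first lemma is the usual Liouville reduction. Let $G$ be the inverse of the Dirichlet Laplacian $-\Delta$ on $\Omega$, and set
\[
V=V_\lambda=\frac{\Delta\sqrt K}{\sqrt K}=\frac12\Delta\lambda+\frac14|\nabla\lambda|^2 .
\]
These potentials are uniformly bounded and uniformly Lipschitz. For $f\in\X$, let $f^\lambda\in\X$ have trace $f/\sqrt K$.

\begin{lemma}\label{lem:liouville}
For $\lambda\in\Lambda$, we have $I+G^{1/2}VG^{1/2}\ge cI$, and $T_\lambda:=V(I+GV)^{-1}$ has norm at most $C$ on $L^2(\Omega)$. Moreover,
\begin{equation}\label{eq:liouville}
\phi_{f^\lambda,g^\lambda}(\lambda)=\langle f,g\rangle+\int_\Omega g\,T_\lambda f-\frac12\int_\Gamma(\partial_\nu\lambda)fg .
\end{equation}
Define the $N\times N$ matrix $A_\lambda=E^*T_\lambda E$. Then $\|A_\lambda\|\le C$, and for $\lambda\in\Lambda_0$ and $f,g\in\R^N$,
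\begin{equation}\label{eq:matrix}
\phi_{f,g}(\lambda)=g\cdot f+g\cdot A_\lambda f,\qquad |(A_\lambda)_{ij}|\le Cr^{i+j}.
\end{equation}
\end{lemma}

\begin{proof}
For $u,v\in H^1(\Omega)$, integration by parts gives
\[
\int_\Omega K\,\nabla\frac u{\sqrt K}\cdot\nabla\frac v{\sqrt K}
=\int_\Omega(\nabla u\cdot\nabla v+Vuv)-\frac12\int_{\partial\Omega}(\partial_\nu\lambda)uv .
\]
For $u=v\in H_0^1$, the left side is at least $c\|\nabla u\|_{L^2}^2$. This is the first claim. The second follows from
\[
(I+GV)^{-1}=I-G^{1/2}(I+G^{1/2}VG^{1/2})^{-1}G^{1/2}V.
\]
If $p$ is the pressure for $f^\lambda$, then $u=\sqrt K\,p$ solves $(-\Delta+V)u=0$ with trace $f$, so $u=(I+GV)^{-1}f$. Taking $v=g$ gives \eqref{eq:liouville}. The bound on $\|A_\lambda\|$ follows from \eqref{eq:HS}. If $\lambda\in\Lambda_0$, then $\lambda$ vanishes near $\Gamma$ and $T_\lambda=1_{\Omega_0}T_\lambda1_{\Omega_0}$, which gives \eqref{eq:matrix}.
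\end{proof}

For a Hilbert--Schmidt operator $X$ with eigenvalues $\mu_j$, let $\dett(I+X)=\prod_j(1+\mu_j)e^{-\mu_j}$. We use two standard facts \cite[Chapter~9]{Sim}. This function of $X$ is Lipschitz on bounded sets in the Hilbert--Schmidt norm. If $X-Y$ has finite rank and $I+Y$ is invertible, then
\begin{equation}\label{eq:det2}
\det\bigl((I+X)(I+Y)^{-1}\bigr)=\frac{\dett(I+X)}{\dett(I+Y)}\,e^{\tr(X-Y)} .
\end{equation}

\section{Asynchronous Data Determine Averages of Inverse Determinants}\label{sec:slice}

Reconstruction methods for one specimen use an input $f$ that solves an equation $f+SA_\lambda f=u$, where $S$ and $u$ are known. This input depends on the specimen, so we cannot apply it. However, for each fixed $f$, the data determine the law of $A_\lambda f$, and hence the probability that the equation happens to hold approximately. Integrating over $f$ counts every specimen once, weighted by a Jacobian.

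To make this precise, let $\Lambda'\subset\Lambda$ be compact and let $L\ge2$. A \emph{probe of size $L$} on $\Lambda'$ is a function
\[
R(\lambda)=\frac{e^{b(\lambda)}}{|\det(I+SA_\lambda)|},\qquad b(\lambda)=v\cdot A_\lambda(I+SA_\lambda)^{-1}u,
\]
where $N\le L$, $S\in\R^{N\times N}$, and $u,v\in\R^N$ satisfy, for all $\lambda\in\Lambda'$,
\[
\|S\|,\ |u|,\ |v|,\ \|(I+SA_\lambda)^{-1}\|\le e^L,\qquad |b(\lambda)|\le L .
\]

\begin{lemma}\label{lem:slice}
Let $0\le\eps\le1$, and let $\sigma$ be a signed measure on $\Lambda'$ with $|\sigma|(\Lambda')\le2$ such that
\begin{equation}\label{eq:char}
\Bigl|\int e^{ig\cdot A_\lambda f}\,d\sigma(\lambda)\Bigr|\le\eps|f||g|\qquad\text{for all $N$ and all }f,g\in\R^N.
\end{equation}
Then every probe of size $L$ on $\Lambda'$ satisfies $|\int R\,d\sigma|\le e^{CL^2}\eps^{1/(L+2)}$.
\end{lemma}

\begin{proof}
Let $\rho$ be the $N$-fold product of a fixed smooth probability density supported in $[-1,1]$. For $0<t\le1$, put $\rho_t=t^{-N}\rho(\cdot/t)$. Let $\vartheta(y)=e^y\chi_1(y/L)$, where $\chi_1$ is a fixed smooth function supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Define
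\[
R_t(\lambda)=\int_{\R^N}\rho_t(f+SA_\lambda f-u)\,\vartheta(v\cdot A_\lambda f)\,df .
\]
The substitution $w=(I+SA_\lambda)f-u$ gives
\[
R_t(\lambda)=\frac1{|\det(I+SA_\lambda)|}\int\rho_t(w)\,\vartheta\bigl(b(\lambda)+v\cdot A_\lambda(I+SA_\lambda)^{-1}w\bigr)\,dw .
\]
The prefactor is at most $e^{NL}$, and $|\vartheta'|\le e^{CL}$. Hence $|R_t-R|\le e^{CL^2}t$ on $\Lambda'$.

The integrand defining $R_t$ vanishes unless $|f|\le e^{CL}$. Fix such an $f$ and apply Fourier inversion to $\rho_t$ and $\vartheta$. The integrand takes the form
\[
\int_{\R^N\times\R}e^{i(S^{\mathsf T}\xi+\theta v)\cdot A_\lambda f}\,m_f(\xi,\theta)\,d\xi\,d\theta,
\]
where $m_f$ is independent of $\lambda$ and $\int(|\xi|+|\theta|)|m_f|\le e^{CL}t^{-N-1}$. By \eqref{eq:char}, its integral against $\sigma$ has modulus at most $e^{CL}t^{-N-1}\eps$. The ball $|f|\le e^{CL}$ has volume at most $e^{CL^2}$, so
\[
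\Bigl|\int R\,d\sigma\Bigr|\le e^{CL^2}\bigl(t+t^{-N-1}\eps\bigr).
\]
Take $t=\eps^{1/(N+2)}$, or let $t\to0$ if $\eps=0$.
\end{proof}

\section{Determinants Probe the Interior}\label{sec:probe}

The Jacobian in Lemma~\ref{lem:slice} carries the information we need. Choosing $S$ amounts to replacing $G$ by another fundamental solution of the Laplacian. We construct one that is small after conjugation by a weight, so that only the trace in \eqref{eq:det2} depends on it to leading order. That trace is a sum of logarithmic potentials of $V$.

Let $d\ge1$ and $0<\eta\le1/4$. Let $(y_j)$ be a list of at most $d$ points of $\overline{\D}$. The list may be empty or contain repetitions. Let $Z$ be the set of these points and their conjugates. Define the polynomial $\Phi=\varphi+i\psi$ by
\[
\Phi(0)=0,\qquad\Phi'(s)=\kappa\prod_j(s-y_j)(s-\bar y_j),\qquad\kappa=\eta^{-C_1d},
\]
where the absolute constant $C_1$ is fixed below. Since $\Phi$ has real coefficients, $\varphi$ is even and $\psi$ is odd under $s\mapsto\bar s$.

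There is an absolute constant $C_0$ such that every Lipschitz function $a$ supported in $\{|s|\le3\}$ satisfies
\begin{equation}\label{eq:osc}
\Bigl|\int e^{\pm2i\psi}a\,ds\Bigr|\le Cd\eta^4\sup_{\dist(s,Z)<2\eta^2}|a(s)|+\kappa^{-1}\eta^{-C_0d}\|a\|_{W^{1,1}},
\end{equation}
where $ds$ denotes area. Indeed, let $\varsigma$ be an $\eta^{-2}$-Lipschitz cutoff that equals $0$ within distance $\eta^2$ of $Z$ and $1$ beyond distance $2\eta^2$. The part $(1-\varsigma)a$ gives the first term. Integration by parts bounds the remainder by $\frac12\int|\nabla\cdot(\varsigma a\nabla\psi/|\nabla\psi|^2)|$. On the support of $\varsigma a$, we have $|\nabla\psi|=|\Phi'|\ge\kappa\eta^{4d}$ and $|\nabla^2\psi|\le C^d\kappa$, which gives the second term. We take $C_0$ large and fix $C_1=3C_0+30$, so that $\kappa^{-1/3}\eta^{-C_0d}\le\eta^{10}$.

Fix a smooth radial function $0\le\chi\le1$ that equals $1$ for $|s|\le2$ and vanishes for $|s|\ge3$. Following \cite{Buk,NS}, set
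\[
\cG_\Phi(z,\zeta)=\frac{e^{\Phi(z)-\overline{\Phi(\zeta)}}}{4\pi^2}\int\frac{e^{-2i\psi(s)}\chi(s)}{(z-s)(\bar\zeta-\bar s)}\,ds,
\qquad
\cH_\Phi(z,\zeta)=\cG_\Phi(z,\zeta)+\frac1{2\pi}\log|z-\zeta| .
\]

\begin{lemma}\label{lem:kernel}
These kernels have the following properties.
\begin{enumerate}
\item[(a)] $\cH_\Phi$ extends smoothly to $|z|,|\zeta|<2$ and is harmonic in each variable. It satisfies $\cH_\Phi(\bar z,\bar\zeta)=\overline{\cH_\Phi(z,\zeta)}$, and $|\cH_\Phi|\le\exp(C^d\kappa)$ for $|z|,|\zeta|\le3/2$.
\item[(b)] For $|z|,|\zeta|\le1$, the quantity $e^{\varphi(\zeta)-\varphi(z)}|\cG_\Phi(z,\zeta)|$ is at most $C\log(4/|z-\zeta|)$. It is at most $Cd\eta$ if $|z-\zeta|\ge\eta$.
\item[(c)] For $|z|\le1$, we have $|\cH_\Phi(z,z)|\le C\log\kappa$. There is a bounded function $h_0$, depending only on $\chi$, such that
\[
\Bigl|\cH_\Phi(z,z)+\frac1{2\pi}\log|\Phi'(z)|-h_0(z)\Bigr|\le Cd\eta\qquad\text{if }|z|\le1\text{ and }\dist(z,Z)\ge\eta .
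\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\bar\partial(1/z)=\pi\delta_0$, we have, as distributions on $|z|,|\zeta|<2$,
\[
\bar\partial_z\cG_\Phi=\frac{e^{\overline{\Phi(z)}-\overline{\Phi(\zeta)}}}{4\pi(\bar\zeta-\bar z)},\qquad
\partial_\zeta\cG_\Phi=\frac{e^{\Phi(z)-\Phi(\zeta)}}{4\pi(z-\zeta)} .
\]
Differentiating again gives $-\Delta_z\cG_\Phi=-\Delta_\zeta\cG_\Phi=\delta_0(z-\zeta)$. Thus $\cH_\Phi$ is harmonic in each variable, and it is smooth by Weyl's lemma in four variables. The symmetry follows from the substitution $s\mapsto\bar s$. Let $\cH_0$ be the kernel for $\Phi=0$. Then
\begin{equation}\label{eq:diff}
4\pi^2(\cH_\Phi-\cH_0)(z,\zeta)=\int\frac{e^{\Phi(z)-\Phi(s)+\overline{\Phi(s)}-\overline{\Phi(\zeta)}}-1}{(z-s)(\bar\zeta-\bar s)}\,\chi(s)\,ds .
\end{equation}
The integrand is bounded by $\exp(C^d\kappa)(|z-s|^{-1}+|\zeta-s|^{-1})$. This proves the bound in (a). By uniform integrability, it also shows that \eqref{eq:diff} remains valid for $z=\zeta$.

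(b) The first bound follows by taking absolute values in the integral. If $|z-\zeta|\ge\eta$, use a Lipschitz cutoff that vanishes within $\eta^2$ of $\{z,\zeta\}$ and equals $1$ beyond $2\eta^2$. The removed part contributes at most $C\eta$. The remaining amplitude satisfies $|a|\le C\eta^{-3}$ and $|\nabla a|\le C\eta^{-5}$, so \eqref{eq:osc} gives the claim.

(c) For $z=\zeta$, the right side of \eqref{eq:diff} is
\[
\int\frac{e^{2i(\psi(z)-\psi(s))}-1}{|z-s|^2}\,\chi(s)\,ds .
\]
The numerator has modulus at most $\min(2,C^d\kappa|z-s|)$, which gives the first bound. Now suppose $\dist(z,Z)\ge\eta$. Put $\delta=\kappa^{-2/3}$ and $\chi_\delta(s)=\chi((s-z)/\delta)$, and split $\chi=\chi_\delta+(\chi-\chi_\delta)$.

In the part with $\chi_\delta$, linearizing $\psi$ at $z$ causes an error of at most $C^d\kappa\delta^2\le C\eta$. The linearized integral equals $J(\varrho)$ with $\varrho=2\delta|\Phi'(z)|\ge1/\eta$, where
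\[
J(\varrho)=\int\frac{e^{i\varrho w_1}-1}{|w|^2}\chi(w)\,dw .
\]
Rescaling $w$ and differentiating gives
\[
\varrho J'(\varrho)=\int(1-e^{i\varrho w_1})\frac{w\cdot\nabla\chi(w)}{|w|^2}\,dw=-2\pi+O(1/\varrho).
\]
Hence $J(\varrho)=-2\pi\log\varrho+c_1+O(1/\varrho)$ for a constant $c_1$.

In the part with $\chi-\chi_\delta$, the amplitude $a=(\chi-\chi_\delta)|z-s|^{-2}$ has $\|a\|_{W^{1,1}}\le C/\delta$, and $|a|\le4\eta^{-2}$ within $2\eta^2$ of $Z$. By \eqref{eq:osc}, the oscillatory term is at most $Cd\eta$. The other term is $-\int a=2\pi\log\delta+c_2(z)$, where $c_2$ is bounded and independent of $\delta$. The terms in $\log\delta$ cancel when the two parts are added, which proves (c).
\end{proof}

With $z=z(x)$, define
\begin{gather*}
h(x)=\re h_0(z)-\frac1{2\pi}\log|z-\bar z|+\frac12\sum_je_j(x)^2,\qquad
W(\lambda)=\dett(I+GV_\lambda)\exp\Bigl(-\int_\Omega hV_\lambda\Bigr),\\
U_\lambda(y)=\frac1{2\pi}\int_\Omega V_\lambda(x)\log|(z-y)(z-\bar y)|\,dx,\qquad y\in\overline{\D}.
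\end{gather*}
By \eqref{eq:area} and \eqref{eq:HS}, $h\in L^1(\Omega)$. The next lemma shows that $U_\lambda$ controls both $W(\lambda)$ and the field.

\begin{lemma}\label{lem:holder}
On $\Lambda$, the function $\log W$ is real, continuous, and bounded. The map $\lambda\mapsto U_\lambda\in C(\overline{\D})$ is continuous, $U_\lambda$ determines $V_\lambda$, and
\[
|U_\lambda|\le C,\qquad|U_\lambda(y)-U_\lambda(y')|\le C|y-y'|^c .
\]
For $\lambda,\lambda'\in\Lambda_0$,
\[
|\log W(\lambda)-\log W(\lambda')|+\max_{\Omega'}|\lambda-\lambda'|\le C\|U_\lambda-U_{\lambda'}\|_\infty^c .
\]
\end{lemma}

\begin{proof}
The nonzero eigenvalues of $GV$ are those of $G^{1/2}VG^{1/2}$. They are at least $-1+c$ by Lemma~\ref{lem:liouville}, and $\|G^{1/2}VG^{1/2}\|_{\mathrm{HS}}\le\|V\|_\infty\|G\|_{\mathrm{HS}}$. Thus $W$ is positive, and $\log W$ is bounded and Lipschitz as a function of $V\in L^\infty$. The continuity and bounds for $U_\lambda$ follow from \eqref{eq:area} and the inequality $|\log(a/b)|\le c^{-1}|a-b|^c(a^{-c}+b^{-c})$, for $a,b>0$ and $c<\min(1,\gamma)$.

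We have $\Delta(U_\lambda\circ z)=V_\lambda$ in $\Omega$. For small $t$, each point of $\Omega$ lies within $Ct$ of a disk of radius $t$ contained in $\Omega$. Testing against a normalized bump on this disk gives
$\|V_\lambda-V_{\lambda'}\|_\infty\le Ct+Ct^{-2}\|U_\lambda-U_{\lambda'}\|_\infty$. Hence
\[
\|V_\lambda-V_{\lambda'}\|_\infty\le C\|U_\lambda-U_{\lambda'}\|_\infty^{1/3}.
\]

Finally, we use interior propagation of smallness \cite[Theorem~5.1]{ARRV} in the following form. Suppose $(-\Delta+V)w=F$ in $\Omega$, the norms $\|V\|_\infty$, $\|w\|_{L^2}$, and $\|F\|_{L^2}$ are at most $C$, and $w=0$ on a fixed disk. Then $\|w\|_{L^2(\Omega'')}\le C\|F\|_{L^2}^c$ for each fixed $\Omega''\Subset\Omega$. Apply this to $w=\sqrt K-\sqrt{K'}$, which vanishes near $\Gamma$ and has $F=(V_{\lambda'}-V_\lambda)\sqrt{K'}$. Take $\Omega''$ to be a neighborhood of $\Omega'$. Since $w$ is uniformly Lipschitz, the $L^2$ bound gives a bound on $\max_{\Omega'}|w|$ with a smaller exponent.
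\end{proof}

\begin{lemma}\label{lem:probe}
For every $d\ge1$ and every list $(y_j)$ of at most $d$ points of $\overline{\D}$, there is a probe $R$ on $\Lambda$ such that
\begin{equation}\label{eq:probe}
\Bigl|\log R(\lambda)-\log W(\lambda)-\sum_jU_\lambda(y_j)\Bigr|\le e^{-d^2}\qquad\text{for all }\lambda .
\end{equation}
On $\Lambda_0$, there is such a probe of size $\exp(Cd^3)$.
\end{lemma}

\begin{proof}
Take $\eta=\exp(-C_2d^2)$, where $C_2$ is large. The constants $C$ and $c$ below do not depend on $C_2$. For the first claim, we work in $L^2(\Omega)$. For the second, we restrict all functions and kernels to $\Omega_0$. This changes neither $A_\lambda$ nor $\dett(I+GV)$, because $V$ then vanishes outside $\Omega_0$. We write $z=z(x)$ and $\zeta=z(x')$, and we regard $\varphi$ and $\psi$ as functions on $\Omega$.

{\bf Step 1 (Choose $S$, $u$, and $v$):}
Set $G^\Phi(x,x')=\re[\cG_\Phi(z,\zeta)-\cG_\Phi(z,\bar\zeta)]$. By conformal invariance,
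\[
G(x,x')=\frac1{2\pi}\log\frac{|z-\bar\zeta|\,|1-z\bar\zeta|}{|z-\zeta|\,|1-z\zeta|}.
\]
Expanding $\log(|1-z\zeta|/|1-z\bar\zeta|)$ in powers gives
\begin{equation}\label{eq:expand}
(G^\Phi-G)(x,x')=\re[\cH_\Phi(z,\zeta)-\cH_\Phi(z,\bar\zeta)]+\frac12\sum_je_j(x)e_j(x').
\end{equation}
By Lemma~\ref{lem:kernel}(a), the first term on the right is harmonic and odd in each variable on $|z|,|\zeta|<2$. Thus \eqref{eq:expand} equals $\sum_{i,j}S_{ij}e_i(x)e_j(x')$ with real coefficients bounded by $\exp(C^d\kappa)$. Similarly, expand the odd harmonic functions
\[
\im e^\Phi=e^\varphi\sin\psi=\sum_ju_je_j,\qquad
\frac{\log\kappa}\pi\im e^{-\Phi}=-\frac{\log\kappa}\pi e^{-\varphi}\sin\psi=\sum_jv_je_j .
\]
Their coefficients obey the same bound, and $e^{2|\varphi|}\le\exp(C^d\kappa)$.

Truncate these series at $N$ to define $S$, $u$, and $v$. Choose $N$ so that the truncation errors, multiplied by $\max e^{2|\varphi|}$, are at most $\eta$. Here the errors are measured in $L^2$ for the two functions and the kernel, and in $L^1$ for the diagonal of the kernel. This is possible by \eqref{eq:HS} and the uniform convergence of the harmonic series on the closed unit disk. On $\Omega_0$, these weighted errors are at most $\exp(C^d\kappa)r^N$, so $N=\lceil\kappa^2\rceil$ suffices when $C_2$ is large.

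{\bf Step 2 (Invert the modified problem):}
Let $\widetilde G=G+ESE^*$ and $\widehat G=e^{-\varphi}\widetilde Ge^\varphi$. Note that $|z-\bar\zeta|\ge|z-\zeta|$ and $\varphi(\bar\zeta)=\varphi(\zeta)$. Lemma~\ref{lem:kernel}(b) and \eqref{eq:area} therefore give
\begin{equation}\label{eq:small}
\|\widehat G\|_{\mathrm{HS}}\le Cd\eta^c .
\end{equation}
For large $C_2$, it follows that $I+\widetilde GV=e^\varphi(I+\widehat GV)e^{-\varphi}$ is invertible and
\[
|\log\dett(I+\widetilde GV)|\le Cd\eta^c.
\]
Put $\widetilde T=V(I+\widetilde GV)^{-1}$. We have the identities
\[
I+\widetilde GV=(I+ESE^*T_\lambda)(I+GV),\qquad(I+ESE^*T_\lambda)E=E(I+SA_\lambda).
\]
Together with \eqref{eq:det2}, they give
\begin{equation}\label{eq:algebra}
\det(I+SA_\lambda)=\frac{\dett(I+\widetilde GV)}{\dett(I+GV)}\,e^{\tr(ESE^*V)},\qquad
A_\lambda(I+SA_\lambda)^{-1}=E^*\widetilde TE .
\end{equation}
In particular, $(I+SA_\lambda)^{-1}=I-SE^*\widetilde TE$ has norm at most $N\exp(C^d\kappa)$.

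{\bf Step 3 (Evaluate the determinant):}
Up to an error $C\eta$, the trace in \eqref{eq:algebra} is the integral of $V$ against the diagonal of \eqref{eq:expand}. That diagonal equals
\[
h(x)+\re\bigl[\cH_\Phi(z,z)-h_0(z)\bigr]-\re\cG_\Phi(z,\bar z).
\]
By Lemma~\ref{lem:kernel}(b) and \eqref{eq:area}, the last term has $L^1$ norm at most $Cd\eta^c$. The set $\{\dist(z,Z)<\eta\}$ has area at most $Cd\eta^\gamma$, and the functions $\log|z-y|$, $y\in Z$, are uniformly bounded in $L^2(\Omega)$. By Lemma~\ref{lem:kernel}(c), the middle term therefore differs from $-\frac1{2\pi}\log|\Phi'(z)|$ by at most $Cd^2\eta^c\log\kappa$ in $L^1$. Inserting the product formula for $\Phi'$, we obtain
\begin{equation}\label{eq:logdet}
-\log\det(I+SA_\lambda)=\log W(\lambda)+\sum_jU_\lambda(y_j)+\frac{\log\kappa}{2\pi}\int V+O(d^2\eta^c\log\kappa).
\end{equation}

{\bf Step 4 (Cancel the divergent term):}
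By \eqref{eq:algebra} and \eqref{eq:small},
\[
b(\lambda)=\int(e^\varphi Ev)\,V(I+\widehat GV)^{-1}(e^{-\varphi}Eu)
=-\frac{\log\kappa}\pi\int V\sin^2\psi+O(d\eta^c\log\kappa).
\]
We claim that $|\int V\cos2\psi|\le Cd\eta^c$. Cut off the set where $z$ is within $2\eta$ of $\partial\D$, using a Lipschitz cutoff that vanishes within $\eta$ of $\partial\D$. This costs $C\eta^\gamma$ by \eqref{eq:area}. Now change variables to $s=z(x)$. By Cauchy's estimates for $z^{-1}$, the new amplitude satisfies $|a|\le C\eta^{-2}$ and $|\nabla a|\le C\eta^{-3}$. The claim follows from \eqref{eq:osc}. Hence
\[
b(\lambda)=-\frac{\log\kappa}{2\pi}\int V+O(d\eta^c\log\kappa).
\]
Add this to \eqref{eq:logdet}. Since $\log\kappa=C_1C_2d^3$, the total error is at most $e^{-d^2}$ for all $d\ge1$ once $C_2$ is large enough. The bounds above show that $R$ is a probe of finite size, and that on $\Lambda_0$ it is a probe of size $\kappa^3$.
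\end{proof}

\section{Stability and Uniqueness of the GSIP Solution}\label{sec:main}

Up to the fixed factor $W$, the functions that Lemma~\ref{lem:probe} approximates are closed under multiplication: to multiply two of them, we join their lists of points. This allows us to approximate any function of the field.

\begin{theorem}\label{thm:stab}
For every compact $\Omega'\subset\Omega$, there are $C,\alpha>0$ with the following property. If $P$ and $P'$ are probability measures on $\Lambda_0$ and $\mis(P,P')\le\eps$ with $0<\eps\le e^{-e}$, then
\[
\cW_{\Omega'}(P,P')\le C\Bigl(\log\log\frac1\eps\Bigr)^{-\alpha}.
\]
\end{theorem}

\begin{proof}
Let $\sigma=P-P'$. By \eqref{eq:matrix} and homogeneity in $f$ and $g$, it satisfies \eqref{eq:char}. Let $\Psi$ be as in the definition of $\cW_{\Omega'}$, normalized by $\Psi(0)=0$, and put $\Theta=\Psi/W$. Let $t\in(0,1)$.

{\bf Step 1 (Reduce to finitely many variables):}
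Choose a $t$-net $y_1,\ldots,y_m$ of $\overline{\D}$ with $m\le Ct^{-2}$. Let $C_*$ be an upper bound for all $|U_\lambda|$, and define $X(\lambda)\in[e^{-2C_*},1]^m$ by $X_i(\lambda)=\exp(U_\lambda(y_i)-C_*)$. By Lemma~\ref{lem:holder}, $\Theta$ is bounded, and there are constants $C_3$ and $\theta\in(0,1)$ such that
\[
|\Theta(\lambda)-\Theta(\lambda')|\le C_3\bigl(|X(\lambda)-X(\lambda')|_\infty^\theta+t^\theta\bigr).
\]
Thus the function
\[
F(X)=\inf_{\lambda'\in\Lambda_0}\bigl[\Theta(\lambda')+C_3|X-X(\lambda')|_\infty^\theta\bigr]
\]
is bounded and $\theta$-H\"older on $[0,1]^m$, uniformly in $m$. It satisfies $|F(X(\lambda))-\Theta(\lambda)|\le C_3t^\theta$.

{\bf Step 2 (Approximate by a polynomial):}
Let $\sum_\beta a_\beta X^\beta$ be the Bernstein polynomial of $F$ of degree $\ell=\lceil mt^{-2}\rceil$ in each variable. Its value at $X$ is $\mathbb EF(Y)$, where the $\ell Y_i$ are independent binomial variables with parameters $(\ell,X_i)$. It therefore differs from $F$ by at most $C(m/\ell)^{\theta/2}\le Ct^\theta$. Its total degree is at most $d:=m\ell$, and $t^{-2}\le d\le Ct^{-6}$. Expanding the Bernstein basis in monomials gives $\sum_\beta|a_\beta|\le C3^d$. Since $W$ is bounded,
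\[
\sup_{\Lambda_0}\Bigl|\Psi-\sum_\beta a_\beta WX^\beta\Bigr|\le Ct^\theta .
\]

{\bf Step 3 (Replace monomials by probes):}
Apply Lemma~\ref{lem:probe} to the list in which $y_i$ appears $\beta_i$ times. We obtain a probe $R_\beta$ of size $L:=\exp(C_4t^{-18})\ge d$ such that
\[
|WX^\beta-e^{-C_*|\beta|}R_\beta|\le Ce^{-d^2}.
\]
Lemma~\ref{lem:slice} now gives
\[
\Bigl|\int\Psi\,d\sigma\Bigr|\le Ct^\theta+C3^d\Bigl(e^{-d^2}+e^{CL^2}\eps^{1/(L+2)}\Bigr).
\]
Choose $t=(4C_4/\log\log(1/\eps))^{1/18}$. We may assume $t<1$, since otherwise the claim follows from the boundedness of $\Lambda_0$. Then $L^4=\log(1/\eps)$, so $\eps^{1/(L+2)}\le e^{-L^3/2}$. As $t^{-2}\le d\le L$, the right side is at most $Ct^\theta$. This proves the theorem with $\alpha=\theta/18$.
\end{proof}

We next remove the assumption that the field is known near $\Gamma$. The concentrated and oscillatory inputs used for boundary determination \cite{KV} can be added to any experiment without disturbing it in the limit. This lets us condition on the boundary values of the field.

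\begin{theorem}\label{thm:uniq}
Let $P$ and $P'$ be probability measures on $\Lambda$. If $P\circ\phi_{f,g}^{-1}=P'\circ\phi_{f,g}^{-1}$ for all $f,g\in\X$, then $P=P'$.
\end{theorem}

\begin{proof}
Call a finite signed measure $\sigma$ \emph{null} if $\int e^{\phi_{f,g}}d\sigma=0$ for all $f,g\in\X$. Since the QoI are bounded and homogeneous in $f$, this holds exactly when all push-forwards $\sigma\circ\phi_{f,g}^{-1}$ vanish. Suppose that a nonzero null measure exists.

{\bf Step 1 (A conditioning principle):}
Let $\Lambda'\subset\Lambda$ be compact. Call a real continuous function $\theta$ on $\Lambda'$ \emph{admissible} if $e^\theta\sigma$ is null for every null $\sigma$ on $\Lambda'$. We claim that if $\Lambda'$ carries a nonzero null measure $\sigma$, and $\theta_1,\theta_2,\ldots$ are admissible, then some level set of $\boldsymbol\theta=(\theta_j)_j$ carries a nonzero null measure.

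Indeed, by the Stone--Weierstrass theorem, $F(\boldsymbol\theta)\sigma$ is null for every continuous $F$. Disintegrate $|\sigma|$ through $\boldsymbol\theta$, and multiply the conditional probability measures by the sign $d\sigma/d|\sigma|$. This gives nonzero measures $\sigma_y$ on the level sets. For each $(f,g)$, we have $\int e^{\phi_{f,g}}d\sigma_y=0$ for almost every $y$. Using a countable dense set of pairs, we see that almost every $\sigma_y$ is null.

{\bf Step 2 (Condition on $K$ along $\Gamma$):}
Let $x_0$ be an interior point of the arc $\Gamma$. Choose $q_j\in\X$ of norm one with trace supported in the disk $B(x_0,1/j)$. Any weak limit has zero trace, so $q_j\rightharpoonup0$ in $\X$ and $q_j\to0$ in $L^2(\Omega)$. By Caccioppoli's inequality, $\nabla q_j\to0$ in $L^2$ outside every neighborhood of $x_0$. If $p_j$ is the pressure for $q_j$, then $\int\nabla p_j\cdot\nabla q_j=1$. Hence
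\[
\phi_{q_j,q_j}(\lambda)-K(x_0)=\int(K-K(x_0))\nabla p_j\cdot\nabla q_j\to0 .
\]
The cross terms tend to zero by weak convergence, so $\phi_{f+q_j,g+q_j}\to\phi_{f,g}+K(x_0)$ pointwise and boundedly on $\Lambda$. Thus $K(x_0)$ is admissible. Applying Step 1 to a countable dense set of points $x_0$, we obtain a nonzero null measure on a compact set $\Lambda'$ on which $K|_\Gamma$ is fixed.

{\bf Step 3 (Condition on the normal derivative):}
On $\Lambda'$, the map $f\mapsto f^\lambda$ is one fixed automorphism of $\X$. By \eqref{eq:liouville}, a measure $\sigma$ on $\Lambda'$ is null exactly when $\int e^{B_{f,g}}d\sigma=0$ for all $f,g$, where
\[
B_{f,g}(\lambda)=\int_\Omega g\,T_\lambda f-\frac12\int_\Gamma(\partial_\nu\lambda)fg .
\]
Let $\xi$ be a Lipschitz function on $\partial\Omega$ that vanishes off $\Gamma$. Let $q_j\in\X$ have trace $\xi\cos(js)$, where $s$ is arclength. Harmonic measure on a rectifiable Jordan curve is absolutely continuous with respect to arclength (F.~and M.~Riesz; see \cite[Chapter~6]{Pom}). By the Riemann--Lebesgue lemma and the maximum principle, $q_j\to0$ pointwise and boundedly in $\Omega$. Consequently,
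\[
B_{f+q_j,g+q_j}\to B_{f,g}-\frac14\int_\Gamma(\partial_\nu\lambda)\xi^2
\]
pointwise and boundedly on $\Lambda'$. The last term is therefore admissible, and countably many such terms determine $\partial_\nu\lambda$ on $\Gamma$. By Step 1, there is a null measure $\sigma$ with $|\sigma|(\Lambda'')=1$ on a compact set $\Lambda''$ on which both $\lambda|_\Gamma$ and $\partial_\nu\lambda|_\Gamma$ are fixed.

{\bf Step 4 (Apply the probes):}
On $\Lambda''$, \eqref{eq:liouville} shows that $g\cdot A_\lambda f$ differs from a QoI by a constant. Thus \eqref{eq:char} holds with $\eps=0$, and $\sigma$ annihilates every probe. Letting $d\to\infty$ in Lemma~\ref{lem:probe} gives
\[
\int W(\lambda)\prod_je^{U_\lambda(y_j)}\,d\sigma(\lambda)=0
\]
for every finite list $(y_j)$. These products span an algebra of real continuous functions that contains the constants.

This algebra separates the points of $\Lambda''$. If $U_\lambda=U_{\lambda'}$, then $V_\lambda=V_{\lambda'}$, so $\sqrt K-\sqrt{K'}$ solves $(-\Delta+V_\lambda)w=0$ with zero Cauchy data on $\Gamma$. It vanishes by unique continuation. The Stone--Weierstrass theorem now gives $W\sigma=0$. Since $W>0$, this is a contradiction.
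\end{proof}

\begin{corollary}
Let $(f_i,g_i)_{i\ge1}$ be dense in $\X\times\X$, and let $\PDG$ be any probability measure on $\Lambda$. If $P_k$ is any solution on $\Lambda$ of the GSIP for the first $k$ of these experiments, then $P_k\to\PDG$ weakly.
\end{corollary}

\begin{proof}
The space $\Lambda$ is compact. By continuity, every weak limit point satisfies the constraints for all $(f_i,g_i)$, and hence for all $(f,g)$. It equals $\PDG$ by Theorem~\ref{thm:uniq}.
\end{proof}

In particular, the joint law of any finite collection of continuous QoI is recovered in the limit, although no two QoI are ever observed together.

\begin{remark}
The results also cover experiments with no flow through $\partial\Omega\setminus\Gamma$. The stream function of the flow with permeability $1/K$ and boundary pressure $f$ is a pressure for permeability $K$, and its boundary flux is the tangential derivative $\pm\partial_sf$. Integrating this pressure against $\partial_sg$ gives $\pm\phi_{f,g}(-\lambda)$. We may therefore inject fluid through $\Gamma$ and record one weighted pressure there.
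\end{remark}

\section{An Iterative DCI Approach with Finite Samples}\label{sec:alg}

Estimated observed measures generally have no common pullback, and \cite{JBW} reports the resulting oscillations of the iteration. We avoid them by skipping any constraint that is already satisfied to within sampling error. A similar rule is used for EM--Kaczmarz methods in \cite{HLR}. Termination follows from a perturbed form of Csisz\'ar's Pythagorean identity \cite{Csi}.

Suppose that $n$ independent specimens are drawn from $\PDG$ on $\Lambda_0$. Set
\[
N=\lfloor(\log n)^{1/3}\rfloor,\qquad\tau=e^{-N}.
\]
Choose a $\tau$-net of the unit ball of $\R^N$ with at most $(3/\tau)^N$ points. Let $\phi_1,\ldots,\phi_k$ be the QoI $\phi_{f,g}$ with $f$ and $g$ in this net, so that $k=n^{o(1)}$. Each experiment is performed on its own group of $n'=\lfloor n/k\rfloor$ specimens.

Fix initial samples $\lambda^{(1)},\ldots,\lambda^{(N_0)}\in\Lambda_0$. In place of the usual predictability assumption, we require that
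\begin{equation}\label{eq:cover}
\min_j\max_{i\le k}|\phi_i(\lambda)-\phi_i(\lambda^{(j)})|\le n^{-2}\qquad\text{for every }\lambda\in\operatorname{supp}\PDG .
\end{equation}
By \eqref{eq:matrix}, all $k$ readings are affine functions of one bounded $N\times N$ matrix. Thus \eqref{eq:cover} can be arranged for all of $\Lambda_0$ with $\log N_0\le CN^2\log n$. It also holds almost surely for enough independent samples from any initial distribution whose support contains that of $\PDG$.

Partition $\R$ into bins of width $\tau$ with an independent, uniformly random offset. Let $\mathcal B_i$ be the set of bins that contain some $\phi_i(\lambda^{(j)})$, so that $|\mathcal B_i|\le C/\tau$. Let $\widehat\mu_i$ be the probability vector on $\mathcal B_i$ proportional to one plus the number of observations from experiment $i$ in each bin. We write $\|\cdot\|_{\mathrm{TV}}$ for half the $\ell^1$ norm.

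\begin{algorithm}[ht]
\caption{Iterative DCI with histograms and skipping}\label{alg:main}
\begin{algorithmic}
\STATE Let $P$ give equal weight to the initial samples.
\REPEAT
\FOR{$i=1,\ldots,k$}
\STATE Let $Q_i$ be the histogram of $P\circ\phi_i^{-1}$ on $\mathcal B_i$.
\IF{$\|Q_i-\widehat\mu_i\|_{\mathrm{TV}}>2\tau$}
\STATE Multiply the weight of each $\lambda^{(j)}$ by $\widehat\mu_i(B)/Q_i(B)$, where $B$ is the bin containing $\phi_i(\lambda^{(j)})$.
\ENDIF
\ENDFOR
\UNTIL{a full epoch makes no update}
\ENSURE $\widehat P=P$.
\end{algorithmic}
\end{algorithm}

All weights remain positive, so every update is defined.

\begin{theorem}\label{thm:alg}
Let $\Omega'\subset\Omega$ be compact and let $n\ge C$. For every $\PDG$ on $\Lambda_0$ and all initial samples satisfying \eqref{eq:cover}, the following holds with probability at least $1-n^{-1/2}$. Algorithm~\ref{alg:main} stops after at most $\tau^{-2}\log N_0$ updates, and
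\[
\cW_{\Omega'}(\widehat P,\PDG)\le C(\log\log n)^{-\alpha}.
\]
\end{theorem}

\begin{proof}
{\bf Step 1 (Control the sampling error):}
Let $\pi(\lambda)$ be the first initial sample attaining the minimum in \eqref{eq:cover}. Put $P^\dagger=\PDG\circ\pi^{-1}$, and let $\mu_i^\dagger$ be the histogram of $P^\dagger\circ\phi_i^{-1}$. Let $\widetilde\mu_i$ be the estimate obtained when each specimen $\lambda$ is replaced by $\pi(\lambda)$. Because the offset is random, a given reading changes its bin with probability at most $n^{-2}/\tau$. Hence $\widetilde\mu_i=\widehat\mu_i$ for all $i$, except with probability $1/(n\tau)$.

A binomial variable $Y$ with parameters $(n',p)$ satisfies $\mathbb E(1+Y)^{-1}\le1/((n'+1)p)$. Given the offset, it follows that
\[
\mathbb E\,KL(\mu_i^\dagger\|\widetilde\mu_i)\le\mathbb E\sum_B\frac{\mu_i^\dagger(B)^2}{\widetilde\mu_i(B)}-1\le\frac{|\mathcal B_i|}{n'} .
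\]
By Markov's inequality and a union bound,
\begin{equation}\label{eq:good}
KL(\mu_i^\dagger\|\widehat\mu_i)\le\tau^2\qquad\text{for all }i\le k,
\end{equation}
except with probability $1/(n\tau)+Ck/(n'\tau^3)=n^{-1+o(1)}$. We now assume \eqref{eq:good}.

{\bf Step 2 (Bound the number of updates):}
An update for constraint $i$ decreases $KL(P^\dagger\|P)$ by
\[
\sum_B\mu_i^\dagger(B)\log\frac{\widehat\mu_i(B)}{Q_i(B)}=KL(\mu_i^\dagger\|Q_i)-KL(\mu_i^\dagger\|\widehat\mu_i).
\]
Pinsker's inequality gives $\|\mu_i^\dagger-\widehat\mu_i\|_{\mathrm{TV}}\le\tau$. Whenever an update is made, we therefore have $\|\mu_i^\dagger-Q_i\|_{\mathrm{TV}}>\tau$, and so $KL(\mu_i^\dagger\|Q_i)>2\tau^2$. Each update thus decreases $KL(P^\dagger\|P)$ by more than $\tau^2$. Its initial value is at most $\log N_0$, which proves the bound.

{\bf Step 3 (Apply stability):}
At termination, $\|Q_i-\mu_i^\dagger\|_{\mathrm{TV}}\le3\tau$ for every $i$. The readings are bounded and the bins have width $\tau$, so \eqref{eq:cover} gives
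\[
\cW_1(\widehat P\circ\phi_i^{-1},\PDG\circ\phi_i^{-1})\le C\tau+n^{-2}.
\]
By \eqref{eq:matrix}, every QoI in the definition of the misfit is, up to an additive constant, uniformly within $C(\tau+r^N)$ of some $\phi_i$. Hence $\mis(\widehat P,\PDG)\le Ce^{-cN}$. Since $\log N\ge\frac14\log\log n$ for large $n$, Theorem~\ref{thm:stab} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that our theorems do not follow formally from uniqueness for a single specimen. The second shows that slow convergence is intrinsic to the problem.

\subsection{A Planar Network without Uniqueness}

Join an interior node to boundary nodes $1,2,3,4$ by conductances $k_1,\ldots,k_4$. Add edges $12$ and $23$ with conductances $k_5$ and $k_6$. With $x_i=k_i/\sqrt{k_1+\cdots+k_4}$, eliminating the interior node gives edge weights
\[
w_{ij}=x_ix_j+k_51_{\{ij=12\}}+k_61_{\{ij=23\}}.
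\]
The weights $w_{13},w_{14},w_{34},w_{24}$ determine all the $x_i$, and then $k_i=x_i\sum_jx_j$. The remaining weights determine $k_5$ and $k_6$. Thus the boundary measurements identify each network.

Ground node $4$. By invariance of domain, the response matrices $A$ fill an open subset of the six-dimensional space of symmetric $3\times3$ matrices. Take a nonzero smooth bump function supported in that set. Apply to it the third-order differential operator whose symbol, in the trace pairing, is a nonzero multiple of $\det\Xi$. The result is a nonzero real signed density whose Fourier transform vanishes on all singular matrices $\Xi$.

Now $g\cdot Af=\tr(\Xi A)$ for $\Xi=(fg^{\mathsf T}+gf^{\mathsf T})/2$, which is singular. The normalized positive and negative parts of the density are therefore distinct laws that give the same distribution to every reading. This is an instance of the algebraic obstruction to Cram\'er--Wold theorems in \cite{CFR}.

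\subsection{One Logarithm Is Unavoidable}

We use Mandache's counting argument \cite{Man}. Suppose $\Omega_0\cap\Omega'$ contains a disk. Placing disjoint bumps of height $\delta$ and width $C\delta^{1/3}$ in it gives $\exp(c\delta^{-2/3})$ fields in $\Lambda_0$ at mutual distance at least $\delta$ on $\Omega'$. By \eqref{eq:matrix}, the response matrices can be covered by $\exp(C|\log\eps|^3)$ sets of diameter $\eps$ in operator norm, uniformly in $N$. For small $\eps$, the pigeonhole principle gives two point masses $P$ and $P'$ with
\[
\mis(P,P')\le\eps,\qquad\cW_{\Omega'}(P,P')\ge c|\log\eps|^{-9/2}.
\]

\section{Conclusions and Future Work}\label{sec:conclusions}

For planar Darcy flow, scalar readings taken on a small boundary arc, one per specimen, determine the law of the permeability. When the field is known near the arc, the misfit of the one-dimensional constraints bounds the distance of any approximate GSIP solution from $\PDG$. Iterative DCI with histograms and a skipping rule then recovers $\PDG$ from finite samples at a uniform rate. The following questions remain open.

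\begin{itemize}
\item \textbf{The Optimal Modulus:} One logarithm in Theorem~\ref{thm:stab} is already present for a single specimen. The other arises because the phase $\Phi$ grows exponentially with its number of critical points, and because high-degree polynomials amplify errors. We do not know whether it is a real cost of asynchronous data.
\item \textbf{Unbounded and Rough Fields:} The estimates use a uniform $W^{3,\infty}$ bound. Untruncated log-normal fields and discontinuous permeabilities require different control of the Jacobian in Lemma~\ref{lem:slice}.
\item \textbf{Local Data in Three Dimensions:} Lemma~\ref{lem:slice} does not depend on the spatial dimension, but our construction of probes on a small arc uses a conformal map.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ARRV} G.~Alessandrini, L.~Rondi, E.~Rosset, and S.~Vessella. The stability for the Cauchy problem for elliptic equations. \emph{Inverse Problems} 25 (2009), 123004.
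\bibitem{AP} K.~Astala and L.~P\"aiv\"arinta. Calder\'on's inverse conductivity problem in the plane. \emph{Ann. of Math.} 163 (2006), 265--299.
\bibitem{Buk} A.~L.~Bukhgeim. Recovering a potential from Cauchy data in the two-dimensional case. \emph{J. Inverse Ill-Posed Probl.} 16 (2008), 19--33.
\bibitem{BJW} T.~Butler, J.~Jakeman, and T.~Wildey. Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems. \emph{SIAM J. Sci. Comput.} 40 (2018), A984--A1011.
\bibitem{Copula} T.~Butler, T.~Jiang, J.~Silva, H.~Hakula, and T.~Wildey. Copula transformations for data-consistent inversion. arXiv:2609.02832.
\bibitem{Cal} A.~P.~Calder\'on. On an inverse boundary value problem. In \emph{Seminar on Numerical Analysis and its Applications to Continuum Physics}, Soc. Brasil. Mat., 1980, 65--73.
\bibitem{Car} C.~I.~C\^arstea. A note on several inverse problems with generally random coefficients. arXiv:2605.20004.
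\bibitem{CW} H.~Cram\'er and H.~Wold. Some theorems on distribution functions. \emph{J. London Math. Soc.} 11 (1936), 290--294.
\bibitem{Csi} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975), 146--158.
\bibitem{CFR} J.~A.~Cuesta-Albertos, R.~Fraiman, and T.~Ransford. A sharp form of the Cram\'er--Wold theorem. \emph{J. Theoret. Probab.} 20 (2007), 201--209.
\bibitem{GMZ} F.~Gesztesy, M.~Mitrea, and M.~Zinchenko. Variations on a theme of Jost and Pais. \emph{J. Funct. Anal.} 253 (2007), 399--448.
\bibitem{HLR} M.~Haltmeier, A.~Leit\~ao, and E.~Resmerita. On regularization methods of EM-Kaczmarz type. \emph{Inverse Problems} 25 (2009), 075008.
\bibitem{IUY} O.~Yu.~Imanuvilov, G.~Uhlmann, and M.~Yamamoto. The Calder\'on problem with partial data in two dimensions. \emph{J. Amer. Math. Soc.} 23 (2010), 655--691.
\bibitem{Single} \emph{Inverse problems with a single random measurement}. Preprint, arXiv:2612.13517.
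\bibitem{Isa} V.~Isakov. On uniqueness in the inverse conductivity problem with local data. \emph{Inverse Probl. Imaging} 1 (2007), 95--105.
\bibitem{JBW} T.~Jiang, T.~Butler, T.~Wildey, T.~Kutta, and H.~Wang. Iterative data-consistent inversion with multiple push-forward constraints. \emph{Int. J. Uncertain. Quantif.} 16 (2026), no.~3, 27--60. Corrected version, arXiv:2603.00033.
\bibitem{KV} R.~Kohn and M.~Vogelius. Determining conductivity by boundary measurements. \emph{Comm. Pure Appl. Math.} 37 (1984), 289--298.
\bibitem{Man} N.~Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17 (2001), 1435--1444.
\bibitem{Nach} A.~I.~Nachman. Global uniqueness for a two-dimensional inverse boundary value problem. \emph{Ann. of Math.} 143 (1996), 71--96.
\bibitem{NS} R.~G.~Novikov and M.~Santacesaria. A global stability estimate for the Gel'fand--Calder\'on inverse problem in two dimensions. \emph{J. Inverse Ill-Posed Probl.} 18 (2010), 765--785.
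\bibitem{Pom} Ch.~Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.
\bibitem{SE} H.~Shi and D.~Estep. An iterative procedure for statistical calibration. arXiv:2611.33561.
\bibitem{Sim} B.~Simon. \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society, 2005.
\bibitem{ZWEA} S.~Zeng, S.~Waldherr, C.~Ebenbauer, and F.~Allg\"ower. Ensemble observability of linear systems. \emph{IEEE Trans. Automat. Control} 61 (2016), 1452--1465.
\end{thebibliography}

\end{document}
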